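# The Price of Sparse Receptive Fields in Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph representation learning (GRL), the label of a vertex is predicted from the features in its receptive field. He and Bruna (2021) bound the generalization gap of stable GRL algorithms on one weakly dependent graph, and their bounds are useful when the fields are sparse. We determine what this sparsity costs in accuracy. **(1)** For every Dobrushin coefficient $\alpha\in(0,1)$, we construct a Markov network with binary features and labels on which every hypothesis with fields of average size $k$ has excess risk at least $\exp(-O(\sqrt{\log k}))$. On $N$ vertices, this rules out every polynomial learning rate, even for fields of size $\Theta(N/\log N)$. **(2)** We prove a matching upper bound, up to a polylogarithmic factor in $\alpha$, for finite alphabets with arbitrary degrees and interactions. When $\log\log k\ll\log(1/\alpha)\ll\log k$, the worst-case excess squared risk is $\exp\big(-(2+o(1))\sqrt{\log k\,\log(1/\alpha)}\big)$. For pairwise networks, the order of this exponent is also correct at every sufficiently small fixed $\alpha$.

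## 1 Introduction

Structured prediction on a network asks for the label $Y_i$ of every vertex, given the features $X_1,\dots,X_N$. A GRL algorithm fixes a receptive field $\Xi(i)$ for each vertex and predicts $Y_i$ from the features in that field. Message-passing networks are the standard example.

He and Bruna [1] study when such an algorithm generalizes from a single graph. Their answer combines Dobrushin's condition on the pairs $(X_i,Y_i)$, multi-fidelity stability of the algorithm, and sparsity of the fields. Their general bound vanishes only if the average field has size $o(\sqrt N)$. For stochastic gradient descent they ask for size $O(N^{1/4})$ in the convex case and $O(1)$ in the non-convex case.

These guarantees compare test error with training error. It is natural to hope that they can be improved to guarantees against the Bayes risk. Weak dependence makes the influences on a vertex summable, which suggests that a few vertices carry nearly all the useful information. This is correct when the neighbors' labels are visible: $k$ vertices then give excess risk $O(1/k)$.

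GRL hypotheses see only features, and we show that this changes the answer. Hidden labels can pass information along a path of rare features. Any particular path is very unlikely to be active, and a fixed field must cover a large share of all the paths that could be. The resulting loss is described by

$$\Phi(x,k)=\max_{r\in\{1,2,\dots\}}x^{r+1}k^{-1/r},\qquad 0<x<1,\quad k\ge2,$$

where $r$ is the length of the path. The AM–GM inequality and the choice $r=\lceil\sqrt{\log k/\log(1/x)}\rceil$ give

$$x^2e^{-2\sqrt{\log k\,\log(1/x)}}\le\Phi(x,k)\le x\,e^{-2\sqrt{\log k\,\log(1/x)}}.\tag{1}$$

Our contributions are the following.

1. We prove that fields of average size $k$ can force excess risk $\Phi(\alpha/300,k)$. Excess risk $\varepsilon$ can therefore require fields of size $\exp(\Omega(\log^2(1/\varepsilon)))$, whatever the algorithm and the amount of training data.
2. We prove an upper bound $\Phi(\alpha\cdot\mathrm{polylog}(k/\alpha),k)$ for every Dobrushin distribution on a fixed finite alphabet. The main tool is an expansion of conditional mutual information over walks, in which the weakest edge of each walk is counted twice.
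3. We remove the polylogarithmic factor for pairwise networks, at the cost of a constant in the exponent. We also show that real-valued features can make the loss constant.

## 2 Related Work

One line of work sharpens the estimation side of the problem. For independent data, stability bounds were improved in [2, 3], and the remaining logarithm was removed in [4]. Learning under Dobrushin's condition is studied in [5, 6]. These results control a generalization gap or compete with a given hypothesis class. Our lower bound concerns the class of all sparse hypotheses, so no improvement of that kind can avoid it.

A second line compares local and global inference in sparse block models [7, 8]. Baranwal [9] studies the value of depth in such models and gives depth prescriptions of order $\log(1/\varepsilon)$. We measure the number of vertices read, and take the worst case over weakly dependent distributions. Our example has small depth but growing degree, and the tradeoff between the two produces the rate.

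The closest probabilistic work concerns partially observed random fields. Rebeschini and van Handel [10] show that conditioning on local observations can destroy spatial mixing. Zhang and Gopalakrishnan [11] prove exponential decay of conditional mutual information for hidden Markov networks above a temperature that depends on the degree. Kim, Yang and Lee [12] obtain high-temperature decay by contracting conditional mutual information through a mixture representation of single-site conditionals. At bounded degree, exponential decay in distance means polynomial decay in field size. To our knowledge, neither a super-polynomial lower bound on field size nor a matching degree-free upper bound was previously known.

Several of our ingredients are classical. The example is a lattice Widom–Rowlinson model [13] placed on a butterfly graph. Bounding information by sums over paths goes back to Evans and Schulman [14]; see also [15]. We pass from a Poincaré inequality to concentration by the iteration of Aida and Stroock [16]. The pairwise bound uses a mixture representation of the kind in Kalikow [17] and in [12].

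## 3 Preliminaries

### 3.1 Problem Formulation

Let $V=\{1,\dots,N\}$. Vertex $i$ carries $Z_i=(X_i,Y_i)$, with $Y_i\in[0,1]$. Except in Proposition 5, each $Z_i$ ranges over a set of at most $q$ values, where $q\ge2$, and the joint law $\mu$ is strictly positive on the product of these sets. We write $Z_A=(Z_v)_{v\in A}$, $Z_{-A}=Z_{V\setminus A}$ and $X=X_V$.

A hypothesis $h$ consists of fields $\Xi(i)\subseteq V$ and arbitrary functions $h_i(X_{\Xi(i)})$. As in [1], the average field size is $\bar d=\frac1N\sum_i|\Xi(i)|$. That paper requires $i\in\Xi(i)$ and $j\in\Xi(i)\Leftrightarrow i\in\Xi(j)$. Our lower bounds need neither property, and the fields built in Theorems 2 and 3 have both.

### 3.2 Notations in Learning Theory

The risk on a fresh sample is $R(h)=\frac1N\sum_i\mathbb E(h_i-Y_i)^2$. The Bayes predictor $h_i^*=\mathbb E[Y_i\mid X]$ has risk $R^*$, and

$$R(h)-R^*=\frac1N\sum_i\mathbb E(h_i-h_i^*)^2.$$

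Logarithms are natural, $I$ denotes mutual information, and $k\ge2$ is an integer.

### 3.3 Weak Dependency

**Definition 1 (Dobrushin's condition).** Let $c_{ij}$ be the largest total variation distance between the laws of $Z_i$ given two values of $Z_{-i}$ that differ only at $j$. Put $s_{ij}=\max(c_{ij},c_{ji})$ and $s_{ii}=0$. For $\alpha\in(0,1)$, we call $\mu$ *$\alpha$-Dobrushin* if $\sum_js_{ij}\le\alpha$ for all $i$.

We call $\mu$ a *pairwise Markov network* if it is a product of factors that each involve at most two vertices.

### 3.4 Discussion

The definition printed in [1] bounds each $c_{ij}$ separately. The classical condition bounds their sums. Definition 1 bounds both row and column sums, so our lower bounds hold under either reading. Our upper bounds use the sums.

## 4 The Price of Sparsity

**Definition 2.** The *price of sparsity* is
$$\Delta_\mu(k)=\inf\{R(h)-R^*:\ h\text{ has }\bar d\le k\}.$$

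Both the fields and the predictors in this infimum may depend on $\mu$.

**Theorem 1 (Lower bound).** *Let $\alpha\in(0,1)$ and $N\ge60k\log k$. There is an $\alpha$-Dobrushin pairwise Markov network on $N$ vertices, with $X_i,Y_i\in\{0,1\}$ and $q=3$, such that*
$$\Delta_\mu(k)\ge\Phi(\alpha/300,k).$$
*The same bound holds in expectation for random hypotheses that are independent of the test sample and have $\mathbb E\bar d\le k$.*

Combining the theorem with (1) gives a limit for the framework of [1].

**Corollary 1.1 (No polynomial rate).** *Let $\alpha\in(0,1)$ and $N\ge1000$. There is such a network on which every GRL algorithm with $\bar d\le\lfloor N/(60\log N)\rfloor$ returns a hypothesis satisfying*
$$R(h)-R^*\ge(\alpha/300)^2\exp\Big(-2\sqrt{\log N\,\log(300/\alpha)}\Big).$$
*This holds for any stability parameters and any number of training graphs.*

**Remark 1.** For fixed $\alpha$, the right side is $N^{-o(1)}$. A polynomially small generalization gap is thus eventually dominated by the error that sparsity introduces. Relaxing the thresholds $N^{1/4}$ and $\sqrt N$ of [1] almost to $N$ would not change this. The randomized statement also covers neighbor sampling and fields chosen from training data.

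**Remark 2.** The obstruction comes from fixing the field before seeing the test features. In our example, a rule that chooses what to read adaptively is essentially Bayes optimal. It reads at most $1/(1-\alpha)$ features per vertex in expectation (Section 8.2).

## 5 Estimation of the Price

### 5.1 General Interactions

**Theorem 2 (Matching upper bound).** *There is an absolute constant $C$ with the following property. If $\mu$ is $\alpha$-Dobrushin and*
$$\theta:=Cq\alpha\log^8(kq/\alpha)<1,$$
*then $\Delta_\mu(k)\le\Phi(\theta,k)$. The bound is achieved at every vertex, by fields of maximum size $k$.*

**Corollary 2.1 (Sharp rate).** *Fix $q\ge3$. Let $k\to\infty$ with $\log\log k=o(\log(1/\alpha))$ and $\log(1/\alpha)=o(\log k)$. The supremum over all $N$ and all $\alpha$-Dobrushin laws satisfies*
$$\sup_\mu\Delta_\mu(k)=\exp\Big(-(2+o(1))\sqrt{\log k\,\log(1/\alpha)}\Big).$$

This follows from Theorems 1 and 2 and (1), since $\log(1/\theta)\sim\log(1/\alpha)$.

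**Remark 3.** In this regime, the field size needed for excess risk $\varepsilon$ is
$$\exp\Big(\big(\tfrac14+o(1)\big)\frac{\log^2(1/\varepsilon)}{\log(1/\alpha)}\Big).$$
The bounds also match when $\alpha=k^{-c}$ for fixed $c>0$. The worst-case price is then $k^{-\min_r\{c(r+1)+1/r\}+o(1)}$.

### 5.2 Pairwise Interactions

Theorem 2 needs $\alpha$ to decrease slowly with $k$. For the class containing our example, $\alpha$ can stay fixed.

**Theorem 3 (Fixed coefficient).** *Let $\mu$ be an $\alpha$-Dobrushin pairwise Markov network with $\alpha\le q^{-6}/9$, and put $\kappa=8q^3\alpha$. For every $k$,*
$$\Delta_\mu(k)\le\frac2\kappa\exp\Big(-\sqrt{\tfrac12\log k\,\log(1/\kappa)}\Big).$$

**Remark 4.** For fixed $q\ge3$ and each such $\alpha$, the worst-case price over pairwise networks is therefore $\exp(-\Theta(\sqrt{\log k\,\log(1/\alpha)}))$ as $k\to\infty$.

### 5.3 Visible Labels and Real-valued Features

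The next two statements show the roles of hidden labels and finite alphabets.

**Proposition 4 (Visible labels).** *If $\mu$ is $\alpha$-Dobrushin, there are sets $A_i\subseteq V\setminus\{i\}$ with $|A_i|<k$ such that the predictors $\mathbb E[Y_i\mid X_i,Z_{A_i}]$ have risk at most $R^*+\frac{q\alpha^2}{2(1-\alpha)k}$.*

**Proposition 5 (Real-valued features).** *For every $\alpha\in(0,1)$ and even $N\ge16$, there is an $\alpha$-Dobrushin law with features in $[0,1]^2$ and binary labels such that $\Delta_\mu(k)\ge\alpha(1-\alpha)/32$ for all $k\le N/8$.*

## 6 Discussion

### 6.1 Limitations

1. For fixed $\alpha$ and general higher-order interactions, we do not prove an upper bound that tends to zero with $k$.
2. The example of Theorem 1 uses rare features and growing degrees. Its constants are not optimized.

### 6.2 Open Problems and Future Work

1. Can the logarithmic factor in Theorem 2 be removed?
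2. How does the worst-case price behave as $\alpha\to1$?
3. Can multi-fidelity stability be extended to fields selected from the test features, with the expected number of features read replacing $\bar d$?

## 7 Conclusion

Under Dobrushin's condition, accurate prediction from features alone can require receptive fields of quasi-polynomial size in $1/\varepsilon$. Generalization bounds for sparse GRL therefore cannot be improved to polynomial guarantees against the Bayes risk without further assumptions. Our upper bounds show that the example is essentially the worst one in the regimes they cover.

## 8 Appendix

### 8.1 Standard Inequalities

**Poincaré inequality.** Wu [18] proves that if the matrix $(c_{ij})$ has spectral radius at most $\alpha<1$, then
$$(1-\alpha)\operatorname{Var}F\le\sum_m\mathbb E\operatorname{Var}(F\mid Z_{-m}).$$
This applies to every $\alpha$-Dobrushin law, and conditioning on $Z_P$ preserves Definition 1.

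Let $J$ and $P$ be disjoint, and let $F$ be a function of $Z_{-J}$. Write $\mathbb E_m$ and $\operatorname{Var}_m$ for the mean and variance given $Z_{-(J\cup\{m\})}$. The terms with $m\in J$ vanish, and the law of total variance gives

$$\operatorname{Var}(F\mid Z_P)\le\frac1{1-\alpha}\sum_{m\notin P\cup J}\mathbb E[\operatorname{Var}_mF\mid Z_P].\tag{2}$$

**Observations.** An *observation* is a tuple $O=(O_v)_{v\in V}$ in which each $O_v$ is declared to be nothing, $X_v$, or $Z_v$. In the last case, $O$ *pins* $v$. It *avoids* $J$ if it records nothing on $J$. Since $O_i$ is a function of $Z_i$, the chain rule gives

$$I(Z_i;U\mid O)\le I(Z_i;U\mid O_{-i}).\tag{3}$$

**Hellinger distance.** We use the distance $\|\sqrt\nu-\sqrt{\nu'}\|_2$ between discrete laws. Its square is at most $\min\{2,\mathrm{KL}(\nu'\|\nu)\}$.

Let $H(A,U\mid O)$ be the distance between the law of $(O,A,U)$ and $P_OP_{A|O}P_{U|O}$. It is symmetric in $A$ and $U$. If $A$ takes at most $q$ values and $t\ge1$, then

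$$I(A;U\mid O)\le(t+2)H(A,U\mid O)^2+qte^{-t}.\tag{4}$$

To prove this, let $\varphi(x)=x\log x-x+1$. We have $x\log^2x\le(2+\log_+x)\varphi(x)$. For $x\ge1$, this is the inequality $\log x\ge2(x-1)/(x+1)$. For $x\le1$, it holds because $2\varphi(x)-x\log^2x$ is decreasing and vanishes at $1$. Integrating the derivative of $\sqrt\varphi$ with respect to $\sqrt x$ now gives
$$\varphi(x)\le(2+\log_+x)(\sqrt x-1)^2.$$

Put $p_a=P(a\mid O,U)$ and $r_a=P(a\mid O)$. Then $I=\mathbb E\sum_ar_a\varphi(p_a/r_a)$ and $H^2=\mathbb E\sum_a(\sqrt{p_a}-\sqrt{r_a})^2$. The terms with $r_a\ge e^{-t}$ contribute at most $(t+2)H^2$. Every other term has conditional mean at most $r_a\log(1/r_a)\le te^{-t}$ given $O$. This proves (4).

**Pinsker's inequality.** Since $Y_i\in[0,1]$,

$$\mathbb E\big(\mathbb E[Y_i\mid O,U]-\mathbb E[Y_i\mid O]\big)^2\le\tfrac12I(Z_i;U\mid O).\tag{5}$$

### 8.2 Proof of Theorem 1

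**Parameters.** Let $r$ attain the maximum in $\Phi(\alpha/300,k)$. Let $d$ be the least even integer with $d\ge d_0:=(8(r+1)k)^{1/r}$. Then $d\le18k^{1/r}$.

We check that $N_0:=(r+1)d^r\le N$. If $r=1$, then $N_0=32k\le60k\log k$. If $r\ge2$, comparing $r$ with $r-1$ gives $k\ge300^{r(r-1)}$. Hence $d_0\ge300^{r-1}$ and $(r+1)^2\le\log k$, so
$$N_0\le8(r+1)^2k(1+2/d_0)^r\le9k\log k.$$

**The graph.** The butterfly has vertices $(\ell,w)\in\{0,\dots,r\}\times[d]^r$. Join $(\ell-1,w)$ to $(\ell,w')$ when $w$ and $w'$ agree outside coordinate $\ell$. All degrees are at most $2d$. Call the vertices of layer $0$ *roots* and those of layer $r$ *terminals*. Each root is joined to each terminal by a unique path of length $r$.

Give the terminal $v=(r,w)$ the color $b(v)=w_r\bmod2$. Pair the terminals into *twins* by pairing the values $2a-1$ and $2a$ of the last coordinate. Twins have the same neighbors and opposite colors.

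Take $\lfloor N/N_0\rfloor$ disjoint butterflies and add isolated vertices to reach $N$. There are at least $N/(2(r+1))$ roots.

**The distribution.** Each vertex is either empty or occupied with color $0$ or $1$. An occupied terminal $v$ must have color $b(v)$. Let $X_v$ indicate that $v$ is occupied, and let $Y_v$ indicate that it is occupied with color $1$. With $\lambda=\alpha/(4d)$ and $\eta\in[0,1]$, define

$$\mu_\eta(z)\propto\lambda^{\#\{\text{occupied vertices}\}}\,\eta^{\#\{\text{edges joining occupied vertices of opposite colors}\}}.$$

Given all other vertices, a vertex is empty with probability at least $1/(1+2\lambda)$. Thus $s_{uv}\le2\lambda$ on edges and $s_{uv}=0$ otherwise. For $\eta>0$, the law $\mu_\eta$ is therefore a strictly positive $\alpha$-Dobrushin pairwise network.

**Indistinguishable configurations.** First take $\eta=0$, so that every occupied component has one color. Fix a root $i$ and a terminal $v$ in its butterfly. Let $E_v$ be the event that the occupied component of $i$ is exactly the path of length $r$ from $i$ to $v$. These events are disjoint and determined by $X$. On $E_v$ we have $h_i^*=b(v)$.

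Emptying the path maps $E_v$ bijectively onto the event that the path and all its neighbors are empty. That event concerns at most $2d(r+1)$ vertices. Therefore

$$\mu_0(E_v)\ge\lambda^{r+1}(1+2\lambda)^{-2d(r+1)}\ge\Big(\frac{\alpha}{4ed}\Big)^{r+1}.$$

Let $v'$ be the twin of $v$. On $E_v$, the vertex $v'$ is empty and has exactly one occupied neighbor, the predecessor of $v$ on the path. Empty $v$, occupy $v'$, and reverse the color of the rest of the path. This is a weight-preserving bijection from $E_v$ to $E_{v'}$, and it changes $X$ only at $v$ and $v'$.

If neither twin lies in $\Xi(i)$, the bijection preserves $h_i$ and exchanges the values $0$ and $1$ of $h_i^*$. Since $y^2+(1-y)^2\ge\frac12$, this pair contributes at least $\mu_0(E_v)/2$ to $\mathbb E(h_i-h_i^*)^2$.

**Counting.** Root $i$ misses at least $d^r/2-|\Xi(i)|$ pairs of twins. The total over all roots is at least
$$\frac{Nd^r}{4(r+1)}-kN\ge\frac{Nd^r}{8(r+1)}.$$
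The count is linear in the field sizes, so it also holds in expectation for random fields. Using $d\le18k^{1/r}$ and $288(r+1)\le24^{r+1}$, we obtain

$$R(h)-R^*\ge\frac{(\alpha/4e)^{r+1}}{16(r+1)d}\ge\Big(\frac{\alpha}{96e}\Big)^{r+1}k^{-1/r}>\Phi(\alpha/300,k).$$

We may restrict predictors to $[0,1]$. Their risks, and hence $R^*$, converge uniformly as $\eta\to0$. The bound $\Phi(\alpha/300,k)$ therefore holds for all sufficiently small $\eta>0$. ∎

To verify Remark 2, output $0$ at an empty vertex. At an occupied vertex, explore its occupied component. Output the color of a terminal in it if there is one, and $1/2$ otherwise. This is the Bayes rule at $\eta=0$, so its excess risk tends to zero with $\eta$. Counting self-avoiding paths bounds the expected number of features read by
$$1+2d\sum_{\ell\ge0}(2d)^\ell(2\lambda)^{\ell+1}=\frac1{1-\alpha}.$$

### 8.3 Proof of Theorem 2

We bound the information between two vertices by pinning their neighbors in decreasing order of influence. Doing this at both vertices simultaneously leaves the weakest edge of each walk until last, where it contributes its square.

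Throughout this section, $\alpha\le\frac12$. For a set $J$ of one or two vertices and $m\notin J$, put $\sigma_m=\max_{u\in J}s_{um}$. Then $\sum_m\sigma_m\le2\alpha$.

**Lemma 6 (Concentration).** *Let $i\in J$, $f=\mathbb P(Z_i=a\mid Z_{-J})$ and $g=\sqrt f$. Let $\tau>0$, and let $P\subseteq V\setminus J$ contain every $m$ with $\sigma_m>\tau$. With $\bar g=\mathbb E[g\mid Z_P]$, for all $t>0$,*
$$\mathbb P\big(|g-\bar g|>4t\sqrt\tau\big)\le4e^{-t}.$$

*Proof.* Changing $Z_m$ changes $f$ by at most $2\sigma_m$. This is immediate if $J=\{i\}$. If $J=\{i,j\}$, let $\delta_i,\delta_j$ be the total variation changes in the two conditional marginals. Then $\delta_i\le\sigma_m+\alpha\delta_j$ and $\delta_j\le\sigma_m+\alpha\delta_i$, which gives the claim.

Given $Z_{-(J\cup\{m\})}$, conditioning further on $Z_i=a$ multiplies the law of $Z_m$ by $f/\mathbb E_mf$. Both laws are mixtures, over $Z_J$, of the full conditionals of $Z_m$. Their total variation distance is therefore at most $2\sigma_m$. Equivalently, $\mathbb E_m(f-\mathbb E_mf)_+\le2\sigma_m\mathbb E_mf$. Taking the minimum below over $Z_m$, we get
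$$\operatorname{Var}_mf=\mathbb E_m[(f-\mathbb E_mf)(f-\min f)]\le4\sigma_m^2\,\mathbb E_mf.$$
For $J=\{i\}$, neither factor of two is needed, and for every $\alpha<1$ we have

$$\operatorname{Var}_mf\le s_{im}^2\,\mathbb E_mf.\tag{6}$$

In both cases,
$$\operatorname{Var}_mg\le\mathbb E_m\big(\sqrt f-\sqrt{\mathbb E_mf}\big)^2\le\frac{\operatorname{Var}_mf}{\mathbb E_mf}\le4\sigma_m^2.$$
These bounds sum to at most $4\tau$ over $m\notin P\cup J$. Each such coordinate changes $g$ by at most $\sqrt{2\tau}$.

Let $|\xi|\le\xi_0:=1/(4\sqrt\tau)$, $F=e^{\xi(g-\bar g)/2}$ and $M(\xi)=\mathbb E[F^2\mid Z_P]$. The mean value theorem gives
$$\operatorname{Var}_mF\le\tfrac14\xi^2e^{|\xi|\sqrt{2\tau}}\,\mathbb E_m[F^2]\operatorname{Var}_mg\le\tfrac12\xi^2\cdot4\sigma_m^2\,\mathbb E_m[F^2].$$
By (2), $M(\xi)-M(\xi/2)^2\le4\tau\xi^2M(\xi)$. Iterate this inequality and use $M(\xi/2^n)^{2^n}\to1$ to obtain
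$$M(\pm\xi_0)\le\prod_{n\ge0}(1-4^{-n-1})^{-2^n}\le e^{2/3}<2.$$
Markov's inequality finishes the proof. ∎

**Lemma 7 (One scale).** *Let $i\in J$. Suppose that $O$ avoids $J$ and pins every $m$ with $\sigma_m>\tau$. For every $B\subseteq V\setminus J$, every function $U$ of $Z$, and $t>0$,*
$$H(Z_i,U\mid O)\le H(Z_i,U\mid O,Z_B)+\sqrt q\Big(16t\sqrt{\tau\min\{2,I(Z_B;U\mid O)\}}+4e^{-t/2}\Big).$$

*Proof.* Put $p_a=\mathbb P(Z_i=a\mid O,Z_B)$. Let $\nu$ and $\nu'$ be the laws of $Z_B$ given $O$ and given $(O,U)$, respectively.

Resample $Z_i$ from $(p_a)$, independently of $U$ given $(O,Z_B)$. By data processing, this moves the law of $(O,Z_i,U)$ by at most $H(Z_i,U\mid O,Z_B)$. The distance from the new law to $P_OP_{Z_i|O}P_{U|O}$ is $(\sum_a\mathbb ED_a^2)^{1/2}$, where
$$D_a=\|\sqrt{p_a}\|_{L^2(\nu')}-\|\sqrt{p_a}\|_{L^2(\nu)}.$$

Fix $a$ and apply Lemma 6 with $P$ the set pinned by $O$. Since $O$ and $B$ avoid $J$, we have $p_a=\mathbb E[g^2\mid O,Z_B]$. Put $b=4t\sqrt\tau$ and $u_0=(\bar g-b)_+$, a function of $O$. Let $\tilde g$ be $g$ clipped to $[u_0,\bar g+b]$, and let $u=\mathbb E[\tilde g^2\mid O,Z_B]^{1/2}$.

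The triangle inequality in conditional $L^2$ gives
$$\mathbb E(\sqrt{p_a}-u)^2\le\mathbb E(g-\tilde g)^2\le4e^{-t}.$$
Replacing $\sqrt{p_a}$ by $u$ therefore changes $D_a$ by at most $4e^{-t/2}$ in $L^2(\mu)$.

We have $0\le u_0\le u\le u_0+2b$, so $0\le u^2-u_0^2\le4bu$. Subtract the constant $u_0^2$ and apply Cauchy–Schwarz:

$$\begin{aligned}|\nu'(u^2)-\nu(u^2)|&\le4b\sum_{z_B}u\,|\sqrt{\nu'}-\sqrt\nu|\,(\sqrt{\nu'}+\sqrt\nu)\\&\le4b\,\|\sqrt{\nu'}-\sqrt\nu\|_2\,\big(\|u\|_{L^2(\nu')}+\|u\|_{L^2(\nu)}\big).\end{aligned}$$

The two norms of $u$ thus differ by at most $4b\|\sqrt{\nu'}-\sqrt\nu\|_2$. Finally, $\mathbb E\|\sqrt{\nu'}-\sqrt\nu\|_2^2\le\min\{2,I(Z_B;U\mid O)\}$. Summing over $a$ proves the lemma. ∎

**Lemma 8 (Recursion).** *There is an absolute constant $C_0\ge1$ such that the following hold for all $t\ge2$, $\Lambda\ge C_0qt^4$ and observations $O$.*

*(a) If $U$ is a function of $Z_{-i}$, there are observations $O^m$ with*
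$$I(Z_i;U\mid O)\le\Lambda\Big(e^{-t}+\sum_{m:\,s_{im}>e^{-t}/2}s_{im}I(Z_m;U\mid O^m)\Big).$$

*(b) If $J=\{i,j\}$ with $i\ne j$, there are disjoint sets $M_i,M_j\subseteq V\setminus J$ and observations $O^m$ with*
$$I(Z_i;Z_j\mid O)\le\Lambda\Big(e^{-t}+s_{ij}^2+\sum_{m\in M_i}\sigma_mI(Z_m;Z_j\mid O^m)+\sum_{m\in M_j}\sigma_mI(Z_i;Z_m\mid O^m)\Big).$$
*Here $\sigma_m=s_{im}$ on $M_i$ and $\sigma_m=s_{jm}$ on $M_j$. Each $O^m$ pins every $v\notin J$ that is pinned by $O$ or has $\sigma_v\ge2\sigma_m$.*

*Proof.* We first prove (b). By (3), we may assume that $O$ avoids $J$. Put $n=\lceil t/\log2\rceil\le2t$, so that $e^{-t}/2<2^{-n}\le e^{-t}$.

For $\ell=1,\dots,n$ in order, set $\tau=2^{1-\ell}$ and consider the vertices with $\tau/2<\sigma_m\le\tau$. Those with $s_{im}=\sigma_m$ go into $M_i$, and the others go into $M_j$. Pin the first group by applying Lemma 7 to $(Z_i,U=Z_j)$. Then pin the second group by applying it to $(Z_j,U=Z_i)$. All vertices with $\sigma_m>\tau$ have already been pinned, as the lemma requires.

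For a group $B$ of the first kind, let $O'$ be the current observation. The chain rule gives
$$\tau I(Z_B;Z_j\mid O')\le2\sum_{m\in B}\sigma_mI(Z_m;Z_j\mid O^m),$$
where $O^m$ extends $O'$ by pinning the earlier members of $B$. Since $2\sigma_m>\tau$, it pins all the vertices claimed. Groups of the second kind are symmetric.

Apply Lemma 7 once more, with $\tau=2^{-n}$ and $B=V\setminus J$, and bound the minimum by $2$. This step costs $O(\sqrt q\,te^{-t/2})$. The remaining term is controlled by (6). With $f_a=\mathbb P(Z_i=a\mid Z_{-i})$,
$$H(Z_i,Z_j\mid Z_{-J})^2\le\mathbb E\sum_a\frac{\operatorname{Var}(f_a\mid Z_{-J})}{\mathbb E[f_a\mid Z_{-J}]}\le qs_{ij}^2.$$

We have bounded $H(Z_i,Z_j\mid O)$ by the sum of this remaining term, $2n$ group terms, and a total error $O(\sqrt q\,te^{-t/2})$. By Cauchy–Schwarz, its square is at most $O(qt^3)$ times the bracket in (b). Now apply (4).

For (a), use $J=\{i\}$ and one group at each scale. The remaining term is $H(Z_i,U\mid Z_{-i})=0$. ∎

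For a walk $\gamma$ on $V$ with $|\gamma|\ge1$ edges, define
$$w(\gamma)=(4\Lambda)^{|\gamma|}\Big(\prod_{e\in\gamma}s_e\Big)\min_{e\in\gamma}s_e.$$
Let $\Psi_P(i,j)$ be the total weight of the walks from $i$ to $j$ that have no vertex in $P$.

**Lemma 9 (Walk expansion).** *Let $t,\Lambda$ be as in Lemma 8, with $8\alpha\Lambda\le1$. If $i\ne j$ and $P$ is the set pinned by $O$, then*
$$I(Z_i;Z_j\mid O)\le\Psi_P(i,j)+2\Lambda e^{-t}.$$

*Proof.* The sums converge because $4\alpha\Lambda\le\frac12$. Let $\delta$ be the maximum of $(I(Z_i;Z_j\mid O)-\Psi_P(i,j))_+$ over the finitely many choices of $i\ne j$ and $O$. The information is zero if $i$ or $j$ is pinned. Otherwise, apply Lemma 8(b), and let $P_m\supseteq P$ be the set pinned by $O^m$.

Take $m\in M_i$ and a walk $\gamma$ from $m$ to $j$ that avoids $P_m$. It first enters $\{i,j\}$ from a vertex $v\notin P_m\cup\{i,j\}$. Hence
$$\min_{e\in\gamma}s_e\le\sigma_v<2\sigma_m=2s_{im}.$$
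Adding the edge $im$ at the start thus lowers the minimum by at most a factor of two. The extended walk $i\gamma$ avoids $P$ and satisfies
$$\Lambda\sigma_mw(\gamma)\le\tfrac12w(i\gamma).$$

Different pairs $(m,\gamma)$ give different extended walks. Therefore $\Lambda\sum_{m\in M_i}\sigma_m\Psi_{P_m}(m,j)$ is at most half the contribution to $\Psi_P(i,j)$ of the walks with at least two edges. The same holds for $M_j$. The one-edge walk accounts for $\Lambda s_{ij}^2$. It follows that
$$\delta\le\Lambda e^{-t}+2\alpha\Lambda\delta\le\Lambda e^{-t}+\delta/4,$$
which proves the lemma. ∎

*Proof of Theorem 2.* Put $L=\log(kq/\alpha)$ and $\Lambda=C_0q(4L^2)^4$. Choose $C=2048C_0$, so that $\theta=8\alpha\Lambda$. The assumption $\theta<1$ implies $\alpha\le\frac18$ and $L>2$.

**The fields.** Let $W(\gamma)=\prod_{e\in\gamma}(s_e/2\alpha)$. The walks of length $r$ from $i$ have total $W$-weight at most $2^{-r}$, so all walks from $i$ have total $W$-weight at most $1$. Let $\Xi(i)$ consist of $i$ and the endpoints of its walks with $W(\gamma)>1/k$. There are fewer than $k$ such walks, so $|\Xi(i)|\le k$. Reversing walks shows that the fields are symmetric.

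A walk of length $r$ from $i$ that ends outside $\Xi(i)$ has $\min_es_e\le2\alpha k^{-1/r}$. Hence
$$w(\gamma)\le2\alpha\theta^rk^{-1/r}W(\gamma)\le\tfrac14\Phi(\theta,k)W(\gamma).$$
Summing over these walks gives

$$\sum_{v\notin\Xi(i)}\Psi_\emptyset(i,v)\le\tfrac14\Phi(\theta,k).\tag{7}$$

**Distant vertices.** Summing the error of Lemma 9 over all vertices would introduce a factor $N$, so we first discard most of them. Let $S$ be the ball of radius $\rho=\lceil L\rceil$ around $i$ in the graph with edges $\{uv:s_{uv}>e^{-2L}/2\}$. This graph has degree at most $e^{2L}/4$, so $|S|\le e^{2L\rho}\le e^{3L^2}$.

Put $U=Z_{-S}$. Let $\psi_\ell$ be the maximum of $I(Z_j;U\mid O)$ over all observations $O$ and all $j$ within distance $\ell$ of $i$. Then $\psi_\rho\le\log q$. For $\ell<\rho$, Lemma 8(a) with $t=2L$ gives $\psi_\ell\le\Lambda e^{-2L}+\psi_{\ell+1}/8$. Thus
$$\psi_0\le2\Lambda e^{-2L}+8^{-L}\log q\le3\Lambda e^{-2L}.$$

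**Conclusion.** Starting from $X_{\Xi(i)}$, reveal the features in $S\setminus\Xi(i)$ one at a time, and then reveal $U$. The chain rule, Lemma 9 with $t=4L^2$, and (7) give
$$I(Z_i;X\mid X_{\Xi(i)})\le\tfrac14\Phi(\theta,k)+2\Lambda e^{-4L^2}|S|+\psi_0\le\tfrac14\Phi(\theta,k)+5\Lambda e^{-2L}.$$
The last term equals $5\Lambda\alpha^2/(kq)^2$, which is at most $\theta^2/k\le\Phi(\theta,k)$. By (5), the predictor $\mathbb E[Y_i\mid X_{\Xi(i)}]$ has excess risk at most $\Phi(\theta,k)$. ∎

### 8.4 Proof of Theorem 3

Fix a vertex $j$ and $\tau\in(0,\frac12]$. Call $m\ne j$ *heavy* if $s_{jm}>\tau$, and *light* otherwise. Let $K(a\mid z)=\mathbb P(Z_j=a\mid Z_{-j}=z)$.

**Factorization.** Some state $o$ satisfies $K(o\mid z)\ge1/q-\alpha\ge1/(2q)$ for every $z$. Since $\mu$ is pairwise, we can write
$$\frac{K(a\mid z)}{K(o\mid z)}=M_a\prod_{m\ne j}\phi_{am}(z_m),\qquad\max\phi_{am}=1,$$
with $M_o=1$ and $\phi_{om}\equiv1$. Put $\vartheta_{am}=1-\min\phi_{am}$. Changing $z_m$ changes the ratio on the left by at most $4q^2s_{jm}$. Applying this at a maximizing $z$ gives

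$$M_a\vartheta_{am}\le4q^2s_{jm}.\tag{8}$$

**Light vertices.** Let $G_a=M_a\prod_{m\text{ light}}\phi_{am}(Z_m)$. By (2) and (8), $\operatorname{Var}G_a\le8q^4\alpha\tau$. Define $\tilde K$ by replacing each $G_a$ with $\mathbb EG_a$ in the ratios and normalizing. The ratios sum to at least $1$, so

$$\mathbb E\,\mathrm{TV}(K,\tilde K)\le\sum_a\mathbb E|G_a-\mathbb EG_a|\le3q^3\sqrt{\alpha\tau}\le\sqrt\tau.\tag{9}$$

**Heavy vertices.** Sample $\tilde Z_j$ from $\tilde K$ by rejection. In each round, propose $a$ with probability proportional to $\mathbb EG_a$, and draw independent uniform variables $\xi_m\in[0,1]$. Accept if $\xi_m\le\phi_{am}(Z_m)$ for all heavy $m$. The proposal $o$ is always accepted.

Draw all rounds in advance. Let $T$ contain each heavy $m$ for which $\xi_m>1-\vartheta_{am}$ in some round before the first proposal of $o$, where $a$ is that round's proposal. The set $T$ is independent of $Z$, and $\tilde Z_j$ is determined by the random draws and $Z_T$. The expected number of proposals of $a\ne o$ before the first $o$ is $\mathbb EG_a\le M_a$. Hence (8) gives $\mathbb E|T|\le4q^3\alpha=\kappa/2$.

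**Recursion.** Define
$$D(A,U\mid O)=\mathbb E\,\mathrm{TV}(P_{U|O,A},P_{U|O})=\mathbb E\,\mathrm{TV}(P_{A|O,U},P_{A|O}).$$
This quantity satisfies data processing. The triangle inequality gives
$$D((A,A'),U\mid O)\le D(A,U\mid O)+D(A',U\mid O,A)$$
and $D(Z_j,U\mid O)\le2D(Z_j,U\mid O_{-j})$.

Let $U$ be a function of $Z_{-j}$. By (9), replacing $Z_j$ with $\tilde Z_j$ changes $D(Z_j,U\mid O_{-j})$ by at most $2\sqrt\tau$. Condition on the random draws and reveal $Z_T$ one vertex at a time. This gives
$$D(Z_j,U\mid O)\le4\sqrt\tau+\kappa\max_{m\text{ heavy},\,O'}D(Z_m,U\mid O').$$

Let $\Xi(i)$ be the ball of radius $\rho$ around $i$ in the graph with edges $\{uv:s_{uv}>\tau\}$. Its size is at most $(1+\alpha/\tau)^\rho\le\tau^{-\rho}$. Take $U=Z_{-\Xi(i)}$ and iterate the recursion $\rho$ times, noting that $\kappa\le\frac19$. The excess risk at $i$ is at most
$$D(Z_i,U\mid X_{\Xi(i)})\le8\sqrt\tau+\kappa^\rho.$$

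Put $x=\sqrt{\log k/(2\log(1/\kappa))}$. The claimed bound is $2\kappa^{x-1}$, which is trivial for $x<1$. Otherwise, choose $\rho=\lfloor x\rfloor$ and $\tau=k^{-1/\rho}$. Then $\sqrt\tau\le\kappa^x$ and $\kappa^\rho\le\kappa^{x-1}$, and the bound follows. ∎

### 8.5 Proof of Proposition 4

Let $A=A_i$ contain the $k-1$ other vertices with the largest $s_{im}$, or all other vertices if there are fewer. Every remaining vertex has $s_{im}\le\alpha/k$. Put $f_a=\mathbb P(Z_i=a\mid Z_{-i})$. Bounding relative entropy by $\chi^2$ and using (2) and (6), we get
$$I(Z_i;Z_{-i}\mid Z_A)\le\mathbb E\sum_a\frac{\operatorname{Var}(f_a\mid Z_A)}{\mathbb E[f_a\mid Z_A]}\le\frac{q\alpha^2}{(1-\alpha)k}.$$
By (3) and (5), the risk of $\mathbb E[Y_i\mid X_i,Z_A]$ exceeds that of $\mathbb E[Y_i\mid X_i,Z_{-i}]$ by at most half this quantity. The latter predictor has access to all of $X$, so its risk is at most that of $h_i^*$. ∎

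### 8.6 Proof of Proposition 5

Let $\pi$ be uniform on $[0,1]\times\{0,1\}$, and put $\beta=(N-1)(1-\alpha)/\alpha$. Generate a Pólya sequence by drawing $W_n$ from $(\beta\pi+\sum_{j<n}\delta_{W_j})/(\beta+n-1)$. The sequence is exchangeable [19], so its full conditionals are
$$(1-\alpha)\pi+\frac{\alpha}{N-1}\sum_{j\ne i}\delta_{W_j}.$$
These kernels have $c_{ij}=\alpha/(N-1)$.

Let $Y_i$ be the second coordinate of $W_i$. For $i>N/2$, let $X_i=W_i$. For $i\le N/2$, let $X_i$ be $W_i$ with its second coordinate replaced by $0$. In both cases, $Z_i$ and $W_i$ determine each other.

Take $i\le N/2<v$ with $v\notin\Xi(i)$. Consider the event that $W_i=W_v$ and no other vertex has this value. Its probability is
$$\frac{\beta}{\beta+N-2}\cdot\frac{\alpha}{N-1}\ge\frac{\alpha(1-\alpha)}N.$$
Almost surely, equal first coordinates imply equal labels, so $h_i^*=Y_v$ on this event. Flipping the common label of $i$ and $v$ preserves the measure on the event and leaves $X_{\Xi(i)}$ unchanged. The event thus contributes at least a quarter of its probability to $\mathbb E(h_i-h_i^*)^2$.

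For fixed $i$, these events are disjoint. There are at least $N^2/4-kN\ge N^2/8$ eligible pairs $(i,v)$. Summing their contributions and dividing by $N$ gives $\alpha(1-\alpha)/32$. ∎
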